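\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\exc}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\gain}{gain}

\title{Beyond Sequential Predictors:\\ Minimax Rates for Misspecified Nonparametric Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax excess risk of misspecified regression over smoothness classes in the non-Donsker regime, for the squared and the logistic loss. For $s$-H\"older functions on $[0,1]^d$ with $d>2s$, empirical risk minimization and online to batch conversion give the rate $T^{-s/d}$ from $T$ observations, and no worst-case regret or leave-one-out bound can give a better one. We show that the minimax rate is polynomially faster. It equals the well-specified rate $T^{-2s/(2s+d)}$ when $d\le 3s$, and it equals $T^{-2s/(2d-s)}$ when $d\ge 3s$. An improper estimator attains it with probability $1-\delta$ at an additive cost of order $\log(1/\delta)/T$. If the covariates have a bounded density, the transition moves to $d=4s$, beyond which the rate is $T^{-s/(d-s)}$. These rates follow from a general theorem for classes with polynomially decaying Kolmogorov widths. The theorem is sharp for every amount of unlabeled data and shows that such data change the minimax exponent. We also construct a class of the same metric entropy on which $T^{-s/d}$ cannot be improved, which answers a question of Rakhlin, Sridharan and Tsybakov.
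\end{abstract}

\section{Introduction}

A central task of statistical learning is to predict nearly as well as the best function in a class $\F$, without assuming that $\F$ contains the regression function. A general way to do so is to prove a regret or leave-one-out bound for every sequence of observations and then to convert it into a risk bound. Conversions in expectation are classical \cite{YB99,JRT08,Aud09}. For improper predictors they need not hold with high probability \cite{Aud07}, and van der Hoeven, Zhivotovskiy and Cesa-Bianchi \cite{HZC23} showed how to repair this for exp-concave losses. Conversions now give optimal or nearly optimal high-probability bounds in model aggregation and generalized linear models \cite{HZC23}, in classification \cite{ACSZ23,MQZ26}, and in well-specified nonparametric regression \cite{LGW26}. One would like to know whether they always find the right rate, and what the right rate is when they do not.

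For nonparametric classes the answer has been known only in part. Suppose that the $\varepsilon$-entropy of $\F$ is of order $\varepsilon^{-p}$. For $s$-H\"older functions on $[0,1]^d$ this holds with $p=d/s$. The well-specified rate from $T$ observations is $T^{-2/(p+2)}$ for all $p$ \cite{Sto82,YB99}. Rakhlin, Sridharan and Tsybakov \cite{RST17} proved that misspecification does not change this rate when $p<2$. For $p>2$ they obtained the upper bound $T^{-1/p}$. The same exponent appears in the analysis of least squares \cite{BM93} and of offset Rademacher complexities \cite{LRS15}, and it is the exponent of the minimax average regret in online regression \cite{RS14}. The lower bound of \cite{RST17}, however, is only $T^{-1/(p-1)}$, and that paper leaves open whether $T^{-1/p}$ is a lower bound for unrestricted estimators. To our knowledge, the minimax rate has remained unknown even for Lipschitz functions of three variables.

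We determine this rate. Table~\ref{tab} gives the result for H\"older classes. For Lipschitz functions of three variables the rate is $T^{-2/5}$, exactly as in the well-specified model, while regret bounds give $T^{-1/3}$. With five variables the four rows of the table give four different exponents: $2/7$, $1/4$, $2/9$ and $1/5$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Setting & Minimax rate & Transition & Source\\
\hline
Well-specified & $T^{-2/(p+2)}$ & none & \cite{Sto82}\\
Misspecified, bounded design density & $T^{-2/(p+2)}+T^{-1/(p-1)}$ & $p=4$ & Corollary~\ref{cor}\\
Misspecified, arbitrary design & $T^{-2/(p+2)}+T^{-2/(2p-1)}$ & $p=3$ & Corollary~\ref{cor}\\
Individual sequences (regret${}/T$) & $T^{-2/(p+2)}+T^{-1/p}$ & $p=2$ & \cite{RS14}\\
\hline
\end{tabular}
\caption{H\"older classes with $p=d/s$. Logarithmic factors are omitted in the last row, and in the second row at $p=4$.}
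\label{tab}
\end{table}

The improvement comes from the following use of improper prediction.

\begin{framed}
If a smooth function gains from fine-scale variation of the labels, then the residuals of a coarse fit are correlated with a fine-scale linear space. Smoothness forces the function to use this correlation with a tiny amplitude. An improper learner is free of this constraint, and can gain as much from a sample far too small to estimate the function.
\end{framed}

To see where the exponents come from, divide the domain into $N\gg T$ cells and label each cell with a random sign. Compared with the zero function, the class gains about $N^{-1/p}$. A sequential adversary never visits a cell twice, so a sequential learner gains nothing. With independent observations, the test point falls in a visited cell with probability about $T/N$, and repeating the label seen there gains $T/N$. Equating the two gains gives $T^{-1/(p-1)}$, which is the lower bound of \cite{RST17}. If the design is unknown, it can also contain heavier cells whose labels are pure noise. The learner cannot recognize them, has to shrink its predictions, and gains only $(T/N)^2$. This gives $T^{-2/(2p-1)}$. Our upper bounds show that no distribution is worse than these examples or the well-specified ones.

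Section~\ref{sec:prelim} states the assumptions and proves two inequalities for the risk. Section~\ref{sec:main} contains the main upper bound, which applies to any class that is well approximated by linear spaces and allows for unlabeled data. Section~\ref{sec:lower} gives the matching lower bound and shows that entropy alone does not determine the rate. Section~\ref{sec:smooth} treats smoothness classes and obtains the optimal dependence on the confidence level. Section~\ref{sec:remarks} discusses computation and the cases left open.

\section{Notation and preliminaries}\label{sec:prelim}

We observe $T$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with unknown distribution, together with $M-T\ge0$ further independent copies of $X$. The usual supervised problem is $M=T$, and $M=\infty$ means that the law $P_X$ of $X$ is known. The risk and the excess risk of a predictor $g$ are
\[
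R(g)=\E\,\ell(g(X),Y),\qquad \exc(g)=R(g)-\inf_{f\in\F}R(f).
\]
All functions are measurable, and those in $\F$ take values in $[-1,1]$. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L_2(P_X)$, $\|\cdot\|_\infty$ for the supremum norm, $|\cdot|$ for the Euclidean norm, and $\clip$ for truncation to $[-1,1]$. A \emph{dyadic} number is one of $1,2,4,\dots$ We fix $p\ge2$ and use three assumptions.

\begin{description}
\item[(L) Loss.] For every $y$, the function $\ell(\cdot,y)$ is twice differentiable on $[-3,3]$, where $|\ell'|\le\beta$ and $0<\alpha\le\ell''\le\beta$.
\item[(W) Widths.] For every $N\ge1$ there is a linear space $V_N$ of bounded functions, of dimension at most $N$, such that $\min_{g\in V_N}\|f-g\|_\infty\le c_1N^{-1/p}$ for all $f\in\F$.
\item[(C) Cubes.] For every $N\ge1$ there are points $x_1,\dots,x_N$ such that, for each $\sigma\in\{\pm1\}^N$, some $f\in\F$ satisfies $f(x_j)=\gamma_N\sigma_j$ for all $j$. Here $\gamma_N=c_2N^{-1/p}$ with $c_2>0$.
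\end{description}

Assumption (L) covers the \emph{squared loss} $(z-y)^2$ with $|y|\le1$. It also covers the \emph{logistic loss} $\log(1+e^{-yz})$ with $y\in\{\pm1\}$, that is, conditional density estimation under the logarithmic loss with log-odds in $\F$. Upper bounds use (W) and lower bounds use (C). The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $p,\alpha,\beta,c_1,c_2$, and for H\"older classes also on $s$ and $d$. In the proofs of upper bounds we divide the loss by $\beta$, so that $\alpha\le\beta=1$. The standard results we use are stated in Appendix~\ref{app}.

The \emph{residual function} of a predictor $g$ with $\|g\|_\infty\le2$ is
\[
\rho(x)=-\E\big[\ell'(g(X),Y)\mid X=x\big]\in[-1,1].
\]
It controls both how much we can improve on $g$ and how much the class can.

\begin{lemma}\label{lem:basic}
Assume \textup{(L)} with $\beta=1$. Let $\mathcal C$ be a convex set of functions bounded by $2$, and let $g\in\mathcal C$ have residual function $\rho$.
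\begin{enumerate}
\item[(a)] For every bounded $v$, we have $R(g+\clip v)\le R(g)-\ip{\rho}{v}+\frac12\|v\|^2$.
\item[(b)] If $R(g)\le\inf_{\mathcal C}R+\varepsilon$, then for all $f\in\F$ and $f^\circ\in\mathcal C$,
\[
R(g)-R(f)\le\ip{\rho}{f-f^\circ}+\frac{2\varepsilon}{\alpha}+\frac\alpha2\|f-f^\circ\|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Taylor's formula gives (a) with $\clip v$ in place of $v$ on the right. The function $z\mapsto-\rho(x)z+z^2/2$ has its minimum in $[-1,1]$, so clipping does not increase it. This proves (a).

For (b), put $\tau=\alpha/2$. Since $g+\tau(f^\circ-g)\in\mathcal C$,
\[
R(g)-\varepsilon\le R\big(g+\tau(f^\circ-g)\big)\le R(g)-\tau\ip{\rho}{f^\circ-g}+\tfrac{\tau^2}{2}\|f^\circ-g\|^2 .
\]
Hence $\ip{\rho}{f^\circ-g}\le\varepsilon/\tau+\tau\|f-g\|^2+\tau\|f-f^\circ\|^2$. Strong convexity gives $R(g)-R(f)\le\ip{\rho}{f-g}-\tau\|f-g\|^2$. Adding the last two inequalities proves (b).
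\end{proof}

\section{Risk bounds by residual correction}\label{sec:main}

The rate in this paper is
\begin{equation}\label{eq:rate}
r(T,M)=T^{-\frac{2}{p+2}}+T^{-\frac1{p-1}}+(TM)^{-\frac1{2p-1}} .
\end{equation}
\emph{In upper bounds with $p=4$, the middle term is understood to be multiplied by $\log^{4/3}(eT)$.} Without unlabeled data the middle term is negligible, even with this factor, and
\[
r(T,T)\asymp T^{-\frac2{p+2}}+T^{-\frac2{2p-1}} .
\]

\begin{theorem}\label{th:upper}
Assume \textup{(L)} and \textup{(W)}. There is an estimator $\widehat f$, depending only on the loss and on the spaces $V_N$, with the following property. For every distribution and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\exc(\widehat f)\lesssim r(T/t,\,M/t),\qquad t=\log(e/\delta).
\]
In particular, $\E\,\exc(\widehat f)\lesssim r(T,M)$.
\end{theorem}

The estimator fits a coarse model and adds one small correction from a space whose dimension may greatly exceed the sample size. We first construct the correction, then compare its gain with that of the class, and finally combine the two.

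\subsection{Learning from fewer observations than dimensions}

Let $H$ be a linear space of bounded functions of dimension at most $D$. Apply John's theorem to the unit ball of $(H,\|\cdot\|_\infty)$, and choose a basis in which the inner ellipsoid is the Euclidean unit ball. This gives a map $\phi$ into $\mathbb R^D$ such that $|\phi(x)|\le1$ for all $x$, and such that every $h\in H$ with $\|h\|_\infty\le1$ equals $\theta^\top\phi$ for some $\theta$ with $|\theta|^2\le D$.

Let $(X,Z)$ satisfy $|Z|\le1$ and $\E[Z\mid X]=\rho(X)$. Given $n$ copies $(X_i,Z_i)$ and $m\ge n$ copies $X'_j$ of $X$, all independent, set $\lambda=1+m/D$ and
\begin{equation}\label{eq:u}
A=\Big(\lambda I+\sum_{j=1}^m\phi(X'_j)\phi(X'_j)^\top\Big)^{-1},\qquad
u(x)=\frac1n\sum_{i=1}^nZ_i\,\phi(X_i)^\top A\,\phi(x).
\end{equation}
Define also
\[
\Gamma(a,D)=\min\Big\{\frac{a^2}{1+D\log(2D)/m},\ \frac{a^4\,nm}{D(D+m)}\Big\}.
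\]

\begin{lemma}\label{lem:weak}
Let $a=\sup\{\ip{\rho}{h}:h\in H,\ \|h\|_\infty\le1\}$. With probability at least $1/2$, there is a step size $\tau\in\{0\}\cup\{2^j:j\in\mathbb Z,\ |j|\le\log_2(2mn)\}$ such that
\[
\ip{\rho}{\tau u}-\tfrac12\|\tau u\|^2\ \ge\ c\,\Gamma(a,D)-\frac1n ,
\]
where $c\in(0,1)$ is an absolute constant.
\end{lemma}

The usual bounds for linear regression subtract a term of order $D/n$. Lemma~\ref{lem:weak} subtracts only $1/n$, which makes it useful when $D\gg n$.

\begin{proof}
Let $B$ be the integral operator on $L_2(P_X)$ with kernel $K(x,x')=\phi(x)^\top A\phi(x')$. It is positive semidefinite, and $|K|\le1$. Put $\mu=\E[\rho(X)\phi(X)]$ and $q=\ip{\rho}{B\rho}=\mu^\top A\mu$.

\emph{The signal.} For $h=\theta^\top\phi$ as above, $\theta^\top A^{-1}\theta=\lambda|\theta|^2+\sum_jh(X_j')^2\le D+2m$. Since $\ip{\rho}{h}=\theta^\top\mu$, the Cauchy--Schwarz inequality gives
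\begin{equation}\label{eq:q}
q\ge\frac{a^2}{D+2m}.
\end{equation}

\emph{The operator norm.} Let $\Sigma=\E\,\phi(X)\phi(X)^\top$, $S=A^{-1}-\lambda I$ and $\zeta=16\log(10D)/m$. We claim that $m\Sigma\preceq2S+m\zeta I$ with probability at least $0.9$. If $\zeta>1$, this follows from $\Sigma\preceq I$. Otherwise, the matrices
\[
(\Sigma+\zeta I)^{-1/2}\big(\phi(X'_j)\phi(X'_j)^\top+\zeta I\big)(\Sigma+\zeta I)^{-1/2}
\]
have mean $I$ and norm at most $2/\zeta$. By Lemma~\ref{lem:chernoff}, $S+m\zeta I\succeq\frac m2(\Sigma+\zeta I)$ except with probability $De^{-m\zeta/16}=0.1$, which proves the claim. The nonzero eigenvalues of $B$ are those of $A^{1/2}\Sigma A^{1/2}$. On the event of the claim we therefore have
\begin{equation}\label{eq:op}
\|B\|_{\rm op}\le b:=\frac{2+16\log(10D)/\lambda}{m}.
\end{equation}

\emph{The Hilbert--Schmidt norm.} Add two fresh points $X'_{m+1},X'_{m+2}$, so that $\E\|B\|_{\rm HS}^2=\E K(X'_{m+1},X'_{m+2})^2$. Define $A_+$ as $A$, with the same $\lambda$ but with all $m+2$ points, and let $\Pi_{ij}=\phi(X'_i)^\top A_+\phi(X'_j)$. The matrix $\Pi$ has eigenvalues in $[0,1]$ and rank at most $\min\{D,m+2\}$. By exchangeability,
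\[
\E\,\Pi_{m+1,m+2}^2\le\frac{\min\{D,m+2\}}{(m+1)(m+2)}\le\frac{\min\{D,m\}}{m^2}.
\]
Let $K_0$ be the $2\times2$ matrix of values of $K$ at the fresh points. By the Woodbury formula, the corresponding block of $\Pi$ is $I-(I+K_0)^{-1}$. Hence $K(X'_{m+1},X'_{m+2})=\det(I+K_0)\,\Pi_{m+1,m+2}$, and the determinant lies in $[1,4]$. By Markov's inequality, with probability at least $0.9$,
\begin{equation}\label{eq:hs}
\|B\|_{\rm HS}^2\le b':=\frac{160\min\{D,m\}}{m^2}.
\end{equation}

\emph{The gain.} Fix $X'_1,\dots,X'_m$ such that \eqref{eq:op} and \eqref{eq:hs} hold. With respect to the pairs $(X_i,Z_i)$ we have $\E u=B\rho$. Since $\|B\rho\|^2\le bq$,
\[
\E\ip{\rho}{u}=q,\qquad \operatorname{Var}\ip{\rho}{u}\le\frac{bq}{n},\qquad \E\|u\|^2\le bq+\frac{b'}n .
\]
Suppose that $q\ge40b/n$. By the inequalities of Chebyshev and Markov, with probability at least $0.8$ we have $\ip{\rho}{u}\ge q/2$ and $\|u\|^2\le10(bq+b'/n)$. On this event $1/(mn)\le\ip{\rho}{u}\le\|u\|\le1$, so $\tau^*=\ip{\rho}{u}/\|u\|^2$ lies in $[1/(mn),mn]$. The grid contains some $\tau\in[\tau^*/2,\tau^*]$, and for this step size
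\[
\ip{\rho}{\tau u}-\tfrac12\|\tau u\|^2\ge\frac{\ip{\rho}{u}^2}{4\|u\|^2}\ge\frac1{320}\min\Big\{\frac qb,\frac{q^2n}{b'}\Big\}.
\]
If instead $q<40b/n$, the right side is at most $1/n$ and we take $\tau=0$. Finally, \eqref{eq:q} shows that the minimum is $\gtrsim\Gamma(a,D)$, because $(1+D/m)/\lambda=D/m$ and $(1+D/m)\min\{D,m\}\le2D$. The total failure probability is at most $0.4$.
\end{proof}

\subsection{One scale pays for all scales}

A correlation $a_N$ at dimension $N$ is worth about $N^{-1/p}a_N$ to the class and about $\Gamma(a_N,2N)$ to the learner. The next lemma compares the sum of the former with the largest of the latter.

\begin{lemma}\label{lem:sum}
Let $1\le n\le m$ and $N_0\gtrsim n^{p/(p+2)}$, and let $a_N\in[0,1]$ for dyadic $N>N_0$. Suppose that $G\ge1/n$ and that $\Gamma(a_N,2N)\le G$ whenever $N_0<N\le n^2$. Then, for every $\eta>0$,
\[
\Delta:=\sum_{\text{dyadic }N>N_0}N^{-1/p}a_N\ \le\ \eta G+C_\eta\,r(n,m).
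\]
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\eta$. Since $\Delta\lesssim N_0^{-1/p}\lesssim n^{-1/(p+2)}$, there is nothing to prove unless $G\lesssim n^{-1/(p+2)}$. In that case $\sqrt G\log(en)\lesssim1$. For $N\le n^2$ the hypothesis gives
\[
a_N^2\lesssim G+\frac{GN\log(en)}{m}+\Big(\frac{GN}n\Big)^{1/2}+\Big(\frac{GN^2}{nm}\Big)^{1/2}.
\]
As $m\ge\sqrt{nm}$, the second term is at most a constant times the fourth. Together with $a_N\le1$, this yields
\[
a_N\lesssim\sqrt G+\min\Big\{1,\Big(\frac{GN}{n}\Big)^{1/4}\Big\}+\min\Big\{1,\Big(\frac{GN^2}{nm}\Big)^{1/4}\Big\}.
\]
This also holds for $N>n^2$, where the first minimum equals $1$. Let $\Delta_1,\Delta_2,\Delta_3$ be the three resulting contributions to $\Delta$.

For $\vartheta>1/p$ and $N_*>0$, summing two geometric series gives
\[
\sum_{\text{dyadic }N}N^{-1/p}\min\{1,(N/N_*)^\vartheta\}\lesssim N_*^{-1/p}.
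\]
For $\vartheta=1/p$ this holds with an extra factor $\log(e+N_*)$. For $\vartheta<1/p$ the sum over $N>N_0$ is $\lesssim N_0^{\vartheta-1/p}N_*^{-\vartheta}$. We apply these estimates with $(\vartheta,N_*)=(1/4,n/G)$ and with $(\vartheta,N_*)=(1/2,\sqrt{nm/G})$. For $p\notin\{2,4\}$,
\[
\Delta_1\lesssim n^{-\frac1{p+2}}G^{\frac12},\qquad
\Delta_2\lesssim\begin{cases}n^{-\frac3{2(p+2)}}G^{\frac14},&p<4,\\[2pt] n^{-\frac1p}G^{\frac1p},&p>4,\end{cases}\qquad
\Delta_3\lesssim(nm)^{-\frac1{2p}}G^{\frac1{2p}} .
\]
By Young's inequality, $xG^{\vartheta}\le\eta'G+C_{\eta'}x^{1/(1-\vartheta)}$ for any $\eta'>0$. The remainders are $n^{-2/(p+2)}$ for $\Delta_1$, either $n^{-2/(p+2)}$ or $n^{-1/(p-1)}$ for $\Delta_2$, and $(nm)^{-1/(2p-1)}$ for $\Delta_3$.

For $p=4$, the only change is $\Delta_2\lesssim(G/n)^{1/4}\log(en)$, with remainder $n^{-1/3}\log^{4/3}(en)$. For $p=2$, the only change is $\Delta_3\lesssim(G/(nm))^{1/4}\log(enm)$, with remainder $(nm)^{-1/3}\log^{4/3}(enm)\lesssim(nm)^{-1/4}\le n^{-1/2}$.
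\end{proof}

\subsection{The estimator}

We may assume $T\ge4$. We may also assume $M\le T^2$, because at $M=T^2$ the third term of $r(T/t,M/t)$ is already at most the second for $1\le t\le T$. If $P_X$ is known, the unlabeled points are simulated. Set aside three samples $S_1,S_2,S_3$ of $T_0=\lfloor T/4\rfloor$ labeled points each, and let $U$ consist of the remaining $M-3T_0$ covariates.

\begin{enumerate}
\item For each dyadic $N_0\le T$, let $g_{N_0}$ minimize the empirical risk on $S_1$ over the set $\mathcal C_{N_0}=\{g\in V_{N_0}:\|g\|_\infty\le2\}$.
\item For each $k\le T_0$, split $S_2$ into $k$ blocks of size $n=\lfloor T_0/k\rfloor$, split $U$ into $k$ blocks of size $m=\lfloor|U|/k\rfloor$, and pair the blocks. For each pair of blocks, each $N_0$, and each dyadic $N\in[2,T^2]$, compute $u$ from \eqref{eq:u} with
\[
H=V_N+V_{N/2},\qquad D=2N,\qquad Z_i=-\ell'(g_{N_0}(X_i),Y_i).
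\]
Put $g_{N_0}+\clip(\tau u)$ into a dictionary for every step size $\tau$ of Lemma~\ref{lem:weak}.
\item Let $\widehat f$ be the aggregate of this dictionary on $S_3$ given by Lemma~\ref{lem:agg}(a).
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Take $k=\lceil\log_2(3/\delta)\rceil$. If $k>T_0$, the bound is trivial because the excess risk is bounded. Otherwise $n\asymp T/t$, $m\asymp M/t$ and $n\le m$. Take a dyadic $N_0\le T$ with $N_0\asymp T^{p/(p+2)}$, write $g=g_{N_0}$, and let $\rho$ be its residual function. By Lemma~\ref{lem:erm}, with probability at least $1-\delta/3$,
\[
R(g)-\min_{\mathcal C_{N_0}}R\lesssim\frac{N_0+t}{T}\lesssim n^{-2/(p+2)}.
\]
Condition on a sample $S_1$ for which this holds, and put
\[
a_N=\sup\{\ip{\rho}{h}:h\in V_N+V_{N/2},\ \|h\|_\infty\le1\}.
\]
For $f\in\F$, let $f_N$ be a best uniform approximation from $V_N$. Then $\|f-f_N\|_\infty\le\min\{1,c_1N^{-1/p}\}$. In particular $f_{N_0}\in\mathcal C_{N_0}$, and $f-f_{N_0}$ is the uniformly convergent sum of $f_N-f_{N/2}$ over dyadic $N>N_0$. Lemma~\ref{lem:basic}(b) with $f^\circ=f_{N_0}$ gives
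\begin{equation}\label{eq:deficit}
\exc(g)\le Cn^{-2/(p+2)}+C\sum_{\text{dyadic }N>N_0}N^{-1/p}a_N .
\end{equation}

Let $G$ be the largest of $1/n$ and the numbers $\Gamma(a_N,2N)$ with $N_0<N\le n^2$. We claim that, with probability at least $1-\delta/3$, the dictionary contains a function $g'$ with
\begin{equation}\label{eq:surplus}
R(g')\le R(g)-cG+1/n .
\end{equation}
If $G=1/n$, take $g'=g$. Otherwise fix an $N$ that attains the maximum; it depends only on $S_1$. The $k$ pairs of blocks are independent, so the event of Lemma~\ref{lem:weak} holds for at least one of them with probability at least $1-2^{-k}$. Lemma~\ref{lem:basic}(a) then gives \eqref{eq:surplus}.

Combining \eqref{eq:deficit}, \eqref{eq:surplus} and Lemma~\ref{lem:sum} with $\eta=c/C$, we obtain $\exc(g')\lesssim r(n,m)$. The dictionary has polynomially many elements in $T$, all with values in $[-3,3]$. With probability at least $1-\delta/3$, aggregation therefore adds at most $C(\log T+t)/T\lesssim r(n,m)$. This proves the first assertion. The second follows by integrating the tail, since $r(T/t,M/t)\lesssim t\,r(T,M)$.
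\end{proof}

\paragraph{Related ideas.}
Step 2 is one step of gradient boosting \cite{Fri01}, and Step 3 is the sequential aggregate of \cite{HZC23}. Lemma~\ref{lem:basic}(b) is a form of the offset argument used in \cite{Aud07,LRS15,HZC23}. The quantity $\ip{\rho}{B\rho}$ is a quadratic functional. Such functionals can be estimated with fewer observations than dimensions \cite{KV18}, and their theory also has a transition at smoothness $d/4$ \cite{BR88}. Kernels built from an inverse Gram matrix on a separate sample appear in \cite{LMNR17}, and our exchangeability argument for $\Pi$ follows the treatment of leverage scores in \cite{FW02}. The new step is to let the gain \eqref{eq:surplus} cancel the multiscale sum in \eqref{eq:deficit}. A chaining argument bounds the empirical fluctuations at each of these scales, and this is what produces $T^{-1/p}$.

\section{Lower bounds}\label{sec:lower}

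In this section the loss is squared or logistic, and $Y\in\{\pm1\}$. In both cases
\[
\gain(g):=R(0)-R(g)=\E\big[Y\kappa g(X)-\Phi(\kappa g(X))\big].
\]
Here $\kappa=2$ and $\Phi(v)=v^2/4$ for the squared loss, while $\kappa=1/2$ and $\Phi(v)=\log\cosh v$ for the logistic loss. The function $\Phi$ is even and satisfies
\begin{equation}\label{eq:phi}
0\le\Phi(v)\le v^2/2,\qquad zv-\Phi(v)\le z^2\quad\text{for }|z|\le1,\ v\in\mathbb R .
\end{equation}
Note that $\exc(g)=\sup_{f\in\F}\gain(f)-\gain(g)$. The \emph{average gain} of an estimator is its gain averaged over a prior on distributions and over the data. To bound it, we may assume that the estimator is deterministic. We may also assume that it is bounded, since truncation at a large level increases either loss by an arbitrarily small amount.

\subsection{Classes that contain cubes}

\begin{theorem}\label{th:lower}
Assume \textup{(C)}, let $T$ be sufficiently large, and let $T\le M\le\infty$. For every estimator $\widehat f$ there is a distribution under which $\exc(\widehat f)\gtrsim r(T,M)$ with probability at least $1/2$. The minimax expected excess risk is also $\gtrsim r(T,M)$.
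\end{theorem}

We use two priors. Both are supported on the points $x_1,\dots,x_N$ of (C) and start from a uniformly random $\sigma\in\{\pm1\}^N$. The first has a known design. It recovers the classical lower bound and that of \cite{RST17}.

\begin{lemma}\label{lem:known}
Let $X$ be uniform on $\{x_1,\dots,x_N\}$ and let $\E[Y\mid X=x_j]=a\sigma_j$ with $0<a\le1$. For any $M$, the average gain of any estimator is at most $2a^4T/N$.
\end{lemma}

\begin{proof}
Let $\bar\sigma_j$ be the posterior mean of $\sigma_j$. By \eqref{eq:phi}, the posterior expected gain at $x_j$ is at most $a^2\bar\sigma_j^2$. Given the covariates, only the labels observed at $x_j$ carry information about $\sigma_j$. They are independent given $\sigma_j$, and each has mutual information at most $a^2$ with it. Their expected number is $T/N$. By Pinsker's inequality, $\E\bar\sigma_j^2\le2I(\sigma_j;\text{data})\le2a^2T/N$.
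\end{proof}

The second prior adds decoys. Draw locations $L_1,\dots,L_{2M}$ independently and uniformly from $\{1,\dots,N\}$. Given $\sigma$ and $L$, an observation is generated from four independent uniform variables: a type in $\{\text{regular},\text{decoy}\}$, an index $J\in\{1,\dots,N\}$, an index $I\in\{1,\dots,2M\}$, and a sign $\xi$. We set
\[
(X,Y)=\begin{cases}(x_J,\sigma_J)&\text{for a regular observation},\\ (x_{L_I},\xi)&\text{for a decoy}.\end{cases}
\]
The learner sees neither the type nor the latent indices.

\begin{lemma}\label{lem:decoy}
If $N\ge8M$, the average gain of any estimator under this prior is at most $4TM/N^2$.
\end{lemma}

\begin{proof}
Number the observations $1,\dots,M$, with the labeled ones first, and give the test observation the number $0$. Put $v=\kappa\widehat f(X_0)$. For $i\le T$, let $v_i(j,y)$ be $\kappa$ times the prediction at $x_j$ when observation $i$ is replaced by $(x_j,y)$. This is a function of the other training observations. For $\psi\ge0$ write
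\[
E_i[\psi]=\E\Big[\frac1{2N}\sum_{j=1}^N\sum_{y=\pm1}\psi\big(v_i(j,y)\big)\Big].
\]

Condition on all types and indices. The label $Y_0$ is then a fair sign independent of $v$, unless observation $0$ is regular and shares its index $J$ with a regular labeled observation. For a given $i$, the event that $0$ and $i$ are regular with $J_0=J_i$ has probability $1/(4N)$. Therefore
\begin{equation}\label{eq:benefit}
\E[Y_0v]\le\sum_{i=1}^T\frac1{4N}\,\E\Big[\frac1N\sum_{j=1}^N|v_i(j,\sigma_j)|\Big]\le\frac1{2N}\sum_{i=1}^TE_i\big[|\cdot|\big].
\end{equation}

Let $F_i$ be the event that $0$ and $i$ are decoys, that $I_0=I_i$, and that $I_l\ne I_0$ for every $l\notin\{0,i\}$. These events are disjoint. Given the latent variables of the observations $l\notin\{0,i\}$, the event $F_i$ has probability at least $\frac14\cdot\frac1{2M}\cdot\frac12$, and it is independent of $\sigma$ and $L$. On $F_i$, none of these observations uses $L_{I_0}$, so the pair $(L_{I_0},\xi_i)$ is uniform and independent of them. Moreover $v=v_i(L_{I_0},\xi_i)$ on $F_i$. Therefore
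\begin{equation}\label{eq:cost}
\E\,\Phi(v)\ge\frac1{16M}\sum_{i=1}^TE_i[\Phi].
\end{equation}
Subtract \eqref{eq:cost} from \eqref{eq:benefit} and apply \eqref{eq:phi} with $z=8M/N$. The average gain is at most $\frac{T}{16M}(8M/N)^2=4TM/N^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Suppose that a prior has the following two properties. Under every distribution in its support, some $f\in\F$ has gain at least $g_0$. Every estimator with $2T$ labels and $2M$ covariates has average gain at most $g_1\le g_0/8$. Then the minimax expected excess risk is at least $7g_0/8$.

To get a bound in probability, aggregate $\widehat f$ with the zero function on $T$ additional observations, as in Lemma~\ref{lem:agg}(b). The aggregate has average gain at least $\E\max\{\gain(\widehat f),0\}-C/T$. If $g_0\ge8C/T$, it follows that $\E\max\{\gain(\widehat f),0\}\le g_0/4$. By Markov's inequality, $\exc(\widehat f)\ge g_0/2$ with probability at least $1/2$ under the prior, and hence under some distribution in its support.

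It suffices to find such a prior with $g_0$ of the order of the largest term of $r(T,M)$. That term is at least $T^{-1/2}$, so $g_0\ge8C/T$ for large $T$. In each case the comparator satisfies $f(x_j)=\gamma_N\sigma_j$, the constant $C_0$ is sufficiently large, and $T$ is large enough that $\kappa\gamma_N\le1/2$.

\emph{First term.} Use Lemma~\ref{lem:known} with $N=\lceil C_0T^{p/(p+2)}\rceil$ and $a=\kappa\gamma_N$. By \eqref{eq:phi} we may take $g_0=a^2/2\asymp T^{-2/(p+2)}$, and $g_1=4a^4T/N\le g_0/8$.

\emph{Second term.} Use Lemma~\ref{lem:known} with $N=\lceil C_0T^{p/(p-1)}\rceil$ and $a=1$. Now $g_0=\kappa\gamma_N/2\asymp T^{-1/(p-1)}$ and $g_1=4T/N\le g_0/8$.

\emph{Third term.} If this term is at least the second, then $M^{p-1}\le T^p$, or equivalently $M\le(TM)^{p/(2p-1)}$. Take $N=\lceil C_0(TM)^{p/(2p-1)}\rceil\ge16M$ and use Lemma~\ref{lem:decoy} with $(2T,2M)$ in place of $(T,M)$. The comparator gains $\kappa\gamma_N/2-\Phi(\kappa\gamma_N)$. We may thus take $g_0=\kappa\gamma_N/4\asymp(TM)^{-1/(2p-1)}$, and $g_1=16TM/N^2\le g_0/8$.
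\end{proof}

Theorems~\ref{th:upper} and~\ref{th:lower} identify $r(T,M)$ as the minimax rate of every class that satisfies (W) and (C), apart from the logarithmic factor at $p=4$. We note two consequences.

\paragraph{Unlabeled data change the exponent.}
In distribution-free classification, unlabeled data do not improve the worst-case rate; see \cite{BLP08,GBB19} for discussions. Here they improve it polynomially for every $p>3$, although no relation between $P_X$ and the labels is assumed. For $p>4$ the rate improves until $M\asymp T^{p/(p-1)}$.

\paragraph{Bounds for individual sequences are polynomially weaker.}
We recall the standard argument behind the last row of Table~\ref{tab}; see \cite{RS14}. Take the points of (C) with $N=T$ and give them independent random labels. A forecaster that predicts each label from all covariates and all other labels has expected total gain at most $0$, while some $f\in\F$ gains $\gtrsim T^{1-1/p}$. Every worst-case bound on the average regret or on the leave-one-out excess loss is therefore $\gtrsim T^{-1/p}$. The same holds for the shifted regret of \cite{HZC23}, which by convexity is at least half the regret. In contrast, $r(T,T)$ is polynomially smaller than $T^{-1/p}$ for every $p>2$. In particular, the equivalence between agnostic PAC and transductive learning, proved for binary classification in \cite{DKY25}, does not extend to these losses.

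\subsection{Entropy does not determine the rate}

Assumption (W) cannot be replaced by a bound on the entropy. The reason is that a few values of a parity function reveal almost nothing about its other values. A similar failure of combinatorial dimensions to describe weak learning was studied by Goldman, Kearns and Schapire \cite{GKS95}.

\begin{proposition}\label{prop:parity}
For every $p>2$ there is a class whose $\varepsilon$-entropy in the supremum norm is of order $\varepsilon^{-p}$ and for which the conclusions of Theorem~\ref{th:lower} hold with $T^{-1/p}$ in place of $r(T,M)$, even when $M=\infty$.
\end{proposition}

\begin{proof}
Let the domain be the disjoint union of the spaces $\mathbb F_2^N$ for $N\ge1$. For $\theta\in\mathbb F_2^N$, let $f_{N,\theta}(x)=N^{-1/p}(-1)^{\theta^\top x}$ on $\mathbb F_2^N$ and $f_{N,\theta}=0$ elsewhere. Let $\F$ consist of all these functions. At most $2^{\varepsilon^{-p}+1}$ of them have supremum norm above $\varepsilon$, and the $2^N$ functions of level $N$ are $2N^{-1/p}$-separated. This gives the claim on the entropy.

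Take $N=3T$, draw $\theta$ uniformly, let $X$ be uniform on $\mathbb F_2^N$, and set $Y=(-1)^{\theta^\top X}$. For large $T$, the function $f_{N,\theta}$ has gain at least $g_0=\kappa N^{-1/p}/2$. The test point lies in the span of $2T$ labeled points with probability at most $2^{-T}$. Outside the span, its label is a fair sign given the data. By \eqref{eq:phi}, the average gain is at most $g_1=2^{-T}$. We conclude as in the proof of Theorem~\ref{th:lower}.
\end{proof}

The upper bound $T^{-1/p}$ of \cite{RST17} is thus sharp over all classes with entropy exponent $p$, which answers the question raised there. By Theorem~\ref{th:upper}, it is not sharp for any class that satisfies (W) with the same $p>2$.

\section{Smoothness classes}\label{sec:smooth}

\begin{example}[H\"older functions]\label{ex:holder}
Let $\mathcal H^s$ consist of the functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $1$, those of the highest order being H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $1$. Piecewise Taylor polynomials on a regular grid give (W) with $p=d/s$. Signed smooth bumps of height $c_2N^{-s/d}$, supported in distinct cells of the grid, give (C).
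\end{example}

\begin{example}[Lipschitz functions on a metric space]
Suppose that the $\varepsilon$-covering numbers of a metric space are of order $\varepsilon^{-p}$, and let $\F$ consist of its $1$-Lipschitz functions with values in $[-1,1]$. Functions that are constant on the Voronoi cells of a net give (W). Lipschitz extension from a packing gives (C).
\end{example}

\begin{corollary}\label{cor}
Let $\F=\mathcal H^s$ with $d\ge2s$, let the loss be squared or logistic, and suppose that there are no unlabeled data.
\begin{enumerate}
\item[(a)] Over all distributions, the minimax expected excess risk is of order
\[
T^{-\frac{2s}{2s+d}}+T^{-\frac{2s}{2d-s}} .
\]
\item[(b)] Over distributions for which $X$ has a density bounded by a fixed $\Lambda\ge1$, it is of order
\[
T^{-\frac{2s}{2s+d}}+T^{-\frac{s}{d-s}} .
\]
The constants may depend on $\Lambda$, and for $d=4s$ the upper bound has an extra factor $\log^{4/3}T$.
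\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is the case $M=T$ of Theorems~\ref{th:upper} and~\ref{th:lower}.

For the upper bound in (b), run the estimator with $M=T^2$, drawing all of $U$ from the uniform distribution. In the proof of Lemma~\ref{lem:weak}, inequality \eqref{eq:q} holds for arbitrary points $X'_j$. Since $P_X$ is at most $\Lambda$ times the uniform distribution, \eqref{eq:op} and \eqref{eq:hs} hold with $\Lambda b$ and $\Lambda^2b'$. Nothing else changes.

For the lower bound, let $X$ be uniform on $[0,1]^d$, round $N$ up to a $d$-th power, and replace the points in Lemma~\ref{lem:known} by the $N$ cells of a regular grid. The proof of that lemma is unchanged. The comparator is $\gamma_N\sum_j\sigma_j\psi_j$, where $\psi_j$ is a fixed nonzero bump $0\le\psi\le1$ rescaled to cell $j$. When $\kappa\gamma_N\le a$, its gain is at least $\frac12a\kappa\gamma_N\int\psi$. The first two cases in the proof of Theorem~\ref{th:lower} now apply.
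\end{proof}

\subsection{Optimal dependence on the confidence level}

In Theorem~\ref{th:upper}, the sample size is divided by $\log(e/\delta)$. For H\"older classes the approximating functions are local, and we can replace \eqref{eq:u} by a majority vote in each cell. The cost of confidence then becomes additive.

\begin{theorem}\label{th:holder}
Assume \textup{(L)} and let $\F=\mathcal H^s$ with $d\ge2s$. There is a randomized estimator, using no unlabeled data, such that for every distribution and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\exc(\widehat f)\lesssim T^{-\frac{2s}{2s+d}}+T^{-\frac{2s}{2d-s}}+\frac{\log(1/\delta)}T .
\]
\end{theorem}

For the squared and logistic losses, the first two terms are necessary by Theorem~\ref{th:lower}. For $e^{-T}\le\delta\le1/8$, the last term is necessary by the usual two-point argument with constant functions. The proof of Theorem~\ref{th:holder} rests on the following substitute for Lemma~\ref{lem:weak}.

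\begin{lemma}\label{lem:vote}
Let $(J,Z)$ take values in $\{1,\dots,N\}\times\{\pm1\}$. Put $b_j=\E[Z\mathbf 1\{J=j\}]$ and $a=\sum_j|b_j|$. Draw a Poisson number, with mean $\nu$, of independent copies of $(J,Z)$, and let $W_j$ be the sum of the signs with index $j$. With probability at least $1-\delta$,
\[
\sum_{j=1}^Nb_j\sign(W_j)\ge c\,a\min\Big\{1,\ a\sqrt{\frac\nu N},\ \frac{a\nu}N\Big\}-C\sqrt{\frac{\log(e/\delta)}\nu},
\]
where $\sign(0)=0$ and the constants are absolute.
\end{lemma}

\begin{proof}
Put $\pi_j=\Prob(J=j)$. By symmetry assume $b_j\ge0$, and ignore the indices with $b_j=0$. The variables $W_j$ are independent, and $W_j$ is a difference of independent Poisson variables with means $\nu_\pm=\nu(\pi_j\pm b_j)/2$. In particular $\Prob(W_j=l)\ge\Prob(W_j=-l)$ for $l>0$. Hence, for every $\omega$,
\[
\E\sign(W_j)\ge\E\sin(\omega W_j)=e^{-\nu\pi_j(1-\cos\omega)}\sin(\nu b_j\sin\omega).
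\]
The choice $\omega=1/\max\{1,\sqrt{\nu\pi_j},\nu b_j\}$ gives
\[
\E\sign(W_j)\ge\tfrac13\min\big\{1,\ b_j\sqrt{\nu/\pi_j},\ \nu b_j\big\}.
\]
The indices with $b_j<a/(4N)$ or $b_j<a\pi_j/4$ contribute at most $a/2$ to $\sum_jb_j$. For the others, $\nu b_j\ge a\nu/(4N)$ and $\nu b_j^2/\pi_j\ge a^2\nu/(16N)$. This gives the claimed lower bound on the mean.

For the deviation, Chernoff's bound gives
\[
\Prob(W_j\le0)\le e^{-(\sqrt{\nu_+}-\sqrt{\nu_-})^2}\le e^{-\nu b_j^2/(2\pi_j)} .
\]
The variable $\xi_j=b_j(1-\sign W_j)$ lies in $[0,2b_j]$ and vanishes when $W_j>0$. Thus $\Prob(\xi_j>x)\le e^{-\nu x^2/(8\pi_j)}$ for all $x>0$. The independent variables $\xi_j-\E\xi_j$ are therefore sub-Gaussian with variance proxies $C\pi_j/\nu$, and their sum has variance proxy at most $C/\nu$; see \cite[Section~2.6]{Ver18}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:holder}]
Put $p=d/s$, $t=\log(e/\delta)$ and $n=m=T_0$. We may assume that $T$ is large and that $e^{-n/6}\le\delta/6$, since otherwise the bound is trivial. Let $N$ range over the powers of $2^d$, and consider the regular grid with $N$ cells. For a multi-index $\iota$ of order less than $s$, let $\varphi_{N,\iota}(x)\in[0,1]$ be the corresponding monomial in the coordinates that map the cell of $x$ onto $[0,1]^d$.

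Take $N_0\asymp T^{p/(p+2)}$. Let $g$ minimize the empirical risk on $S_1$ over the piecewise polynomials of degree less than $s$ on the grid with $N_0$ cells that are bounded by $2$. Let $\rho$ be its residual function, and put
\[
a_N=\max_\iota\sum_{\text{cells }Q}\big|\E\big[\rho(X)\varphi_{N,\iota}(X)\mathbf 1\{X\in Q\}\big]\big|\in[0,1].
\]
Set $a_N=0$ for the other dyadic $N$. For $f\in\mathcal H^s$, consider the difference between its piecewise Taylor approximations on the grid with $N$ cells and on the preceding grid. On each of the $N$ cells this is a polynomial bounded by $CN^{-1/p}$. By equivalence of norms on polynomials of bounded degree, its coefficients in the basis $\varphi_{N,\iota}$ are also $\lesssim N^{-1/p}$. As before, \eqref{eq:deficit} holds with probability at least $1-\delta/3$, now with an additional term $Ct/T$.

Draw $n'$ from the Poisson distribution with mean $n/2$, and use the first $\min\{n',n\}$ points of $S_2$. Note that $\Prob(n'>n)\le e^{-n/6}\le\delta/6$. For each $N\in(N_0,n^2]$ and each $\iota$, draw independent signs $Z_i$ with conditional means $-\ell'(g(X_i),Y_i)\varphi_{N,\iota}(X_i)$. Let $W_Q$ be the sum of the signs in the cell $Q$, and define
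\[
u(x)=\varphi_{N,\iota}(x)\sign(W_Q)\qquad\text{for }x\in Q .
\]
The dictionary consists of $g$ and the functions $g+\tau u$, where $\tau\in[1/(2T),1]$ is a power of two.

Define $G$ as in the proof of Theorem~\ref{th:upper}. If $G>1/n$, apply Lemma~\ref{lem:vote} with confidence $\delta/6$ to a pair $(N,\iota)$ that attains $G$. The sum in that lemma equals $\ip{\rho}{u}$. With probability at least $1-\delta/3$,
\[
\max\{\ip{\rho}{u},0\}^2\ge c\min\Big\{a_N^2,\ \frac{a_N^4n}{N},\ \frac{a_N^4n^2}{N^2}\Big\}-\frac{Ct}T\ge cG-\frac{Ct}T .
\]
If $\ip{\rho}{u}\ge1/T$, some step size lies between $\ip{\rho}{u}/2$ and $\ip{\rho}{u}$. Since $\|u\|_\infty\le1$, Lemma~\ref{lem:basic}(a) shows that this step lowers the risk by at least $\ip{\rho}{u}^2/4$. In the remaining cases we use $g$ itself. So the dictionary contains a function $g'$ with $R(g')\le R(g)-cG+Ct/T$. Lemma~\ref{lem:sum} gives $\exc(g')\lesssim r(T,T)+t/T$, and aggregation on $S_3$ completes the proof.
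\end{proof}

\section{Computation and further remarks}\label{sec:remarks}

For $s\le1$ and the squared loss, the estimator of Theorem~\ref{th:holder} is simple. It computes a histogram, takes majority votes of randomized residual signs on $O(\log T)$ finer grids, and runs the sequential aggregate of \cite{HZC23} on $O(\log^2T)$ functions. Only occupied cells need to be stored, so for fixed $d$ and $s$ the running time is linear in $T$ up to logarithmic factors. The general estimator uses convex minimization and linear algebra in dimension $O(T^2)$, provided that the feature maps $\phi$ and the constraint sets $\mathcal C_{N_0}$ are available in computable form.

Three points remain open here. At $p=4$ with a known design, our upper and lower bounds differ by a factor $\log^{4/3}T$. We prove the additive dependence on $\log(1/\delta)$ for H\"older classes, but not under (W) alone. Finally, when a class has Kolmogorov widths larger than its entropy would suggest, Theorem~\ref{th:upper} need not be sharp. Proposition~\ref{prop:parity} shows that a description of the rate for all classes must involve more than entropy.

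\appendix
\section{Auxiliary results}\label{app}

John's theorem \cite{Joh48} states that every origin-symmetric convex body $\mathcal K\subset\mathbb R^D$ contains a centered ellipsoid $E$ with $\mathcal K\subseteq\sqrt D\,E$. We also use the following three known results.

\begin{lemma}[Empirical risk minimization \cite{BBM05,Kol06}]\label{lem:erm}
Assume \textup{(L)}. Let $V$ be a linear space of bounded functions of dimension at most $N$, and let $g$ minimize the empirical risk on $n$ independent observations over $\mathcal C=\{h\in V:\|h\|_\infty\le2\}$. With probability at least $1-\delta$,
\[
R(g)-\min_{\mathcal C}R\lesssim\frac{N+\log(1/\delta)}n .
\]
\end{lemma}

This is \cite[Corollary~5.3]{BBM05} applied to $\mathcal C$. The loss is Lipschitz, its strong convexity and the convexity of $\mathcal C$ give the Bernstein condition, and the Rademacher complexity of an $L_2(P_X)$-ball of radius $\varepsilon$ in $V$ is at most $\varepsilon\sqrt{N/n}$.

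\begin{lemma}[Aggregation]\label{lem:agg}
Let $g_1,\dots,g_k$ be fixed functions, and suppose that $n$ independent observations are available.
\begin{enumerate}
\item[(a)] \textup{\cite[Proposition~3]{HZC23}} Assume \textup{(L)} and $\|g_j\|_\infty\le3$ for all $j$. There is a data-dependent convex combination $\widehat f$ of the $g_j$, not depending on $\delta$, such that with probability at least $1-\delta$,
\[
R(\widehat f)\le\min_jR(g_j)+\frac{C\log(k/\delta)}n .
\]
\item[(b)] \textup{\cite{JRT08,Aud09}} For the squared loss with $|Y|\le1$ and for the logistic loss, with arbitrary $g_j$, there is an estimator with $\E R(\widehat f)\le\min_jR(g_j)+C\log(k)/n$.
\end{enumerate}
\end{lemma}

Part (a) applies because, with $\beta=1$, the loss is $\alpha$-exp-concave on $[-3,3]$ and varies there by at most $6$. In part (b), the progressive mixture rule is applied to the clipped functions for the squared loss, and to the predicted probabilities for the logistic loss.

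\begin{lemma}[Matrix Chernoff bound \cite{Tro12}]\label{lem:chernoff}
Let $Q_1,\dots,Q_m$ be independent positive semidefinite $D\times D$ matrices with $\E Q_j=I$ and $\|Q_j\|_{\rm op}\le\varrho$. Then $\sum_jQ_j\succeq\frac m2I$ with probability at least $1-De^{-m/(8\varrho)}$.
\end{lemma}

\end{document}
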